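# Stable Filters of Dominated, Geometrically Ergodic Hidden Markov Models Forget Exponentially Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from a posterior belief over a hidden Markov state requires that the belief forget the remote past quickly. We ask whether it does so when the latent chain mixes quickly. We consider correctly specified hidden Markov models on standard Borel spaces, in which observations have densities and the stationary latent chain is β-mixing.

For every such model there is an integer $d\ge1$ such that the mean total variation effect of the initial state on the filter tends to $1-1/d$. The convergence is exponential if the chain mixes exponentially, and is $O(n^{-a})$ if the chain mixes at rate $O(n^{-a})$. For every $d$, the same rates bound the error of a belief computed from the last $n$ observations, and the effect of the initial state on forecasts. The constants depend on the model.

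We show that $d=1$ when no two observation laws are mutually singular, and that no weaker condition on a family of observation laws suffices for all chains. In particular, geometric ergodicity and a positive observation density imply exponential stability of the filter, where van Handel's theorem gives stability without a rate.

## 1 INTRODUCTION

Nelson et al. [2022] reduce a bandit problem with a Markovian latent state to a linear bandit, whose features are the posterior probabilities of that state given past contexts. The regression noise in this reduction is correlated over time, and its size depends on how quickly the posterior forgets.

Their analysis uses the minimal mixing rate of Boyen and Koller [1998], which is zero as soon as two states have no common successor. After their Lemma C.4, they suggest that mixing over several steps should still yield exponential forgetting.

This is a basic question about nonlinear filtering: *does the filter inherit fast mixing from the latent chain?* Some qualification is necessary, because Kaijser [1975] found an ergodic four-state chain whose filter never forgets. With a positive observation density, van Handel [2009] proved that ergodicity in total variation implies forgetting, but his argument gives no rate. To our knowledge, all rates on general state spaces require further conditions on the transition kernel or on the likelihood.

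We show that, for models with observation densities and a β-mixing chain, Kaijser's phenomenon is the only obstruction. The filter may fail to resolve one of $d$ equally likely, observationally indistinguishable classes. Everything else is forgotten exponentially fast if the chain mixes exponentially, and with the same polynomial exponent if it mixes polynomially (Theorem 1). We then identify the families of observation laws that force $d=1$ (Theorem 2), and treat arbitrary priors and adaptively chosen observations (Theorems 3 and 4).

The difficulty is that conditioning on observations destroys drift conditions, so two conditional copies of the latent path are hard to control jointly. We avoid joint control by a majority argument. If each copy regenerates in more than half of a sequence of blocks, then the two regenerate together at least once. It therefore suffices to bound a large deviation probability for one copy, under its unconditional law. For general $d$ we use $d+1$ copies and a determinant.

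## 2 RELATED WORK

**Latent bandits.** Forgetting of the belief is an input to the analyses of Nelson et al. [2022] and Li and Stoltz [2026]. We study that input and do not prove regret bounds.

**Stability without rates.** The problem goes back to Kunita [1971], whose argument has a gap identified by Baxendale et al. [2004]. The closest result to ours is that of van Handel [2009]. Our proof is independent of his, weakens his positivity condition, and gives rates.

**Stability with rates.** Atar and Zeitouni [1997] and Chigansky and Liptser [2004] use global bounds on a transition density. McDonald and Yüksel [2020] use Dobrushin coefficients. Kleptsyna and Veretennikov [2008] and Douc et al. [2009a,b] combine local mixing or coupling conditions with recurrence or likelihood conditions. The use of two conditional copies of the path comes from this line of work.

**Finite state spaces.** Chigansky and van Handel [2010] characterize unique ergodicity of the filter for discrete models. Birch [1962] and Travers [2014] prove exponential convergence of entropy approximations under positivity and path-mergeability, respectively.

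Our integer $d$ has finite-dimensional relatives: the tail decomposition of Blackwell [1945], the class degree of Allahbakhshi and Quas [2013], and the dark subspaces of Maassen and Kümmerer [2006]. In finite dimension, exponential rates can be derived from submultiplicativity of exterior powers, as Benoist et al. [2024] do for dark subspaces. That method needs contraction uniformly over initial states, which is unavailable here.

## 3 PROBLEM SETTING

Latent states $z_t\in\mathsf Z$ and contexts (observations) $x_t\in\mathsf X$ take values in standard Borel spaces. The states form a Markov chain with kernel $\Phi$ and invariant law $\pi$. Given the states, the contexts are independent, and $x_t$ has a jointly measurable density $g(\cdot\,|z_{t-1},z_t)$ with respect to a fixed probability measure $\lambda$.

We call such a model *dominated*, and assume domination throughout. The density may vanish. The setting includes Lebesgue densities and all finite context alphabets, even noiseless ones.

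For a word $w=x_{1:n}$ and a prior $\mu$ on $z_0$, define

$$K_x(z,dy)=\Phi(z,dy)\,g(x|z,y),\qquad K_w=K_{x_1}\cdots K_{x_n},$$
$$\ell_w^\mu=\mu K_w1,\qquad p_w^\mu=\mu K_w/\ell_w^\mu .$$

Thus $p^\mu_w$ is the *filter*, or belief over $z_n$. We set it to $\pi$ if $\ell^\mu_w\notin(0,\infty)$. We write $p_n^\mu$ when $w$ is the observed word, and $p_n^z$ when $\mu$ is a point mass at $z$. The *forecast* $Q^\mu$ is the law of $x_{1:\infty}$ when $z_0\sim\mu$.

The symbols $\mathbb P,\mathbb E$ refer to the stationary two-sided process. Let $\mathcal X_t=\sigma(x_s:s\le t)$, let $\bar p_t=\mathbb P(z_t\in\cdot\,|\mathcal X_t)$, and let $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. We compare the mixing coefficient

$$\beta(n)=\int\pi(dz)\,\|\Phi^n(z,\cdot)-\pi\|,$$

which is nonincreasing, with three measures of memory:

$$F(n)=\mathbb E\|p_n^{z_0}-p_n^\pi\|,\qquad W(n)=\mathbb E\|\bar p_n-p_n^\pi\|,\qquad G(n)=\mathbb E\|Q^{p_n^{z_0}}-Q^{p_n^\pi}\|.$$

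Here $F$ is the effect of the initial state on the belief, and $G$ is its effect on the forecast of the entire future. The quantity $W$ is the cost of keeping only $n$ contexts. The filter is *stable* if $F(n)\to0$.

**Assumption 1 (β-mixing).** $\beta(n)\to0$.

For statements about arbitrary priors we use the standard form of geometric ergodicity, which implies Assumption 1.

**Assumption 2 (geometric ergodicity).** There are a measurable $V:\mathsf Z\to[1,\infty)$ with $\pi V<\infty$, and constants $C_0$ and $\rho<1$, such that $|\Phi^nf(z)-\pi f|\le C_0\rho^nV(z)$ for all $z$, all $n\ge0$ and all measurable $|f|\le V$.

## 4 MAIN RESULTS

### 4.1 FORGETTING RATES

**Theorem 1.** *For every dominated model satisfying Assumption 1, there is an integer $d\ge1$ such that*

$$\mathcal E(n):=\Big|F(n)-\Big(1-\frac1d\Big)\Big|+W(n)+G(n)\longrightarrow0 .$$

*(a) If $\beta(n)=O(n^{-a})$ for some $a>0$, then $\mathcal E(n)=O(n^{-a})$.*

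*(b) If $\beta(n)$ decays exponentially, then $\mathcal E(n)=O(e^{-cn})$ for some $c>0$.*

We call $d$ the *degree* of the model. The filter is stable exactly when $d=1$. For an exponentially mixing chain, therefore, either $F(n)$ decays exponentially or its limit is at least $1/2$. The bounds on $W$ and $G$ hold in both cases. The exponent in (a) cannot be improved in general, since $F=\beta$ for uninformative contexts.

**Example 1** (after Kaijser). Let $b_t$ be independent and uniform on $\mathbb Z/d\mathbb Z$, and put $z_t=(b_{t-1},b_t)$ and $x_t=b_t-b_{t-1}$. Then $\beta(2)=0$. The belief $p_n^{z_0}$ is a point mass, while $p_n^\pi$ is uniform on $d$ points, so $F(n)=1-1/d$. Thus every degree occurs. The same construction on the circle is undominated and has $F(n)=1$, so domination cannot simply be dropped.

### 4.2 CONDITIONS FOR STABILITY

Following Travers [2014], call two states *mergeable* if, for some $n$, the laws of $(x_{1:n},z_n)$ started from them are not mutually singular.

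**Theorem 2.** *(a) Under Assumption 1, if $\pi\otimes\pi$-almost every pair of states is mergeable, then $d=1$. This holds whenever no two of the context laws $g(\cdot\,|z,y)\lambda$ are mutually singular.*

*(b) If a family of context laws has two mutually singular members, then some four-state chain with $\beta(2)=0$, emitting laws from that family, has $d=2$.*

### 4.3 ARBITRARY PRIORS

Two filters can only be compared on words that are possible under both priors. We therefore set

$$\Delta_n(\mu,\nu)=\int\|p_w^\mu-p_w^\nu\|\,\min(\ell_w^\mu,\ell_w^\nu)\,\lambda^n(dw).$$

If $\mu\le M\nu$, the mean of $\|p_n^\mu-p_n^\nu\|$ under $Q^\mu$ is at most $M\Delta_n(\mu,\nu)$.

**Theorem 3.** *Suppose that Assumption 2 holds and $d=1$. There are $C,c>0$ such that, for all priors $\mu,\nu$,*

$$\Delta_n(\mu,\nu)\le C(\mu V+\nu V)e^{-cn}.$$

*If $g>0$, then $d=1$ automatically. In that case, whenever $\mu V+\nu V<\infty$, and for every true initial law $\sigma$,*

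$$\limsup_{n\to\infty}\frac1n\log\|p_n^\mu-p_n^\nu\|\le-c\qquad Q^\sigma\text{-almost surely}.$$

The next result makes the dependence on the observations explicit when densities are bounded. It allows the density at time $t$ to depend on $t$ and on $x_{1:t-1}$, with $K_w$ and $\Delta_n$ defined accordingly. This covers beliefs that use the rewards of an adaptive bandit policy, after conditioning on the policy's random seed.

**Theorem 4.** *Under Assumption 2, let $\tau$ be the least positive integer with $\beta(\tau)\le1/100$. There are $C,c>0$, depending only on $\Phi$ and $V$, such that for all possibly adaptive densities with $\alpha\le g\le1/\alpha$, where $0<\alpha<1$, and all priors,*

$$\Delta_n(\mu,\nu)\le C(\mu V+\nu V)e^{-cn}+(1-\alpha^{8\tau})^{\lfloor n/(2\tau)\rfloor/5}.$$

### 4.4 APPLICATIONS

The latent contribution to the regression noise of Nelson et al. [2022] is a weighted sum of residuals $f(z_t)-p_t^\pi f$. Define

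$$\mathcal V(T)=\sup\mathbb E\Big(\sum_{t=1}^T\omega_t\,\big(f(z_t)-p_t^\pi f\big)\Big)^2 .$$

The supremum is over measurable $f:\mathsf Z\to[0,1]$ and weights $\omega_t\in[-1,1]$ that are functions of $x_{1:t}$. Such weights correspond to actions chosen from contexts alone.

**Corollary 1.** *If $d=1$ and $\beta(n)=O(n^{-a})$ with $a>1$, then $\mathcal V(T)=O(T)$. If Assumption 1 holds, $\mathsf Z$ is finite and $d\ge2$, then $\mathcal V(T)=\Omega(T^2)$.*

The second application needs neither positivity nor mergeability.

**Corollary 2.** *If $\mathsf X$ is finite and $\beta(n)$ decays exponentially, then $H(x_{n+1}|x_{1:n})$ and $H(x_{n+1}|z_0,x_{1:n})$ converge exponentially fast to the entropy rate of the contexts.*

## 5 CONCLUSION

In a dominated hidden Markov model, a stable filter inherits exponential or polynomial mixing from the latent chain. Finite-window beliefs and forecasts do so even when the filter is unstable. Our results assume a correctly specified model, and the exponents in Theorems 1(b) and 3 are not explicit. Sharp exponents and filters with estimated parameters are left for future work.

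## A DERIVATION OF THEOREM 1

We first describe what the filter remembers in the limit, and then bound the speed of convergence to that limit.

- Appendix A.1 constructs the belief of an observer who also knows the remote latent past.
- Appendix A.2 shows that, given the contexts, this belief takes $d$ mutually singular values.
- Appendix A.3 builds from these values $d$ regeneration events that together have probability close to one.
- Appendices A.4 and A.5 bound the remaining memory by the probability of regenerating too rarely, and estimate that probability.
- Appendix A.6 combines these results.

**Preliminaries.** Let $\phi_n(z,y)$ be the density of the part of $\Phi^n(z,\cdot)$ that is absolutely continuous with respect to $\pi$. Let $\bar g_n(w|z,y)$ be the average of $\prod_{t\le n}g(x_t|z_{t-1},z_t)$ over the latent bridge from $z$ to $y$. On standard Borel spaces these can be chosen jointly measurable, so that for every $z$ and $w$,

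$$K_w(z,dy)=\Phi^n(z,dy)\,\bar g_n(w|z,y)\ \ge\ \phi_n(z,y)\,\bar g_n(w|z,y)\,\pi(dy).\tag{A.1}$$

We have $\int\bar g_n\,d\lambda^n=1$ and $\iint\min(1,\phi_n)\,d\pi\,d\pi=1-\beta(n)$. We also use

$$\|Q^\mu-Q^\nu\|\le\|\mu-\nu\|,\qquad \int\|p_n^\mu-p_n^\nu\|\,dQ^\mu\le2\|\mu-\nu\|.\tag{A.2}$$

The first inequality is data processing. For the second, combine the context marginal under $\mu$ with the conditional law $p_n^\nu$. The result is within $\|\mu-\nu\|$ of the law of $(x_{1:n},z_n)$ under $\nu$, which is within $\|\mu-\nu\|$ of its law under $\mu$.

Assumption 1 is in force throughout. It makes the stationary process $(z_t,x_t)$ mixing, and hence ergodic.

### A.1 BELIEFS GIVEN THE REMOTE PAST

We use the theorem of Blackwell and Dubins [1962]: if $Q\ll Q'$ are laws of a sequence, then their conditional laws of $x_{n+1:\infty}$ given $x_{1:n}$ merge in total variation, $Q$-almost surely.

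**Lemma A.1.** $G(n)\to0$.

*Proof.* By Eq. (A.1), the law of $(z_0,x_{1:\infty})$ has a component of mass at least $1-\beta(n)$ that is absolutely continuous with respect to $\pi\otimes\lambda^n\otimes Q^\pi$. The whole law therefore has a density $k(z,x)$ with respect to $\pi\otimes\Lambda$, where $\Lambda=\sum_{n\ge1}2^{-n}\lambda^n\otimes Q^\pi$.

This density vanishes almost everywhere on the set where $\int k(z,x)\pi(dz)=0$. Hence $Q^z\ll Q^\pi$ for $\pi$-almost every $z$. The Blackwell–Dubins theorem and bounded convergence finish the proof. □

As in Kunita [1971], put

$$\mathcal G_n=\mathcal X_0\vee\sigma(z_s:s\le-n),\qquad \mathcal G_\infty=\bigcap_n\mathcal G_n,\qquad q_0=\mathbb P(z_0\in\cdot\,|\mathcal G_\infty).$$

Define $q_t$ by shifting time.

**Lemma A.2.** *The following hold almost surely.*

*(i) $q_0\ll\pi$. Moreover, $\mathbb E\|p_n^{z_0}-q_n\|\to0$.*

*(ii) $q_n=p_n^{q_0}$ for all $n\ge1$.*

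*(iii) $Q^{q_0}=Q^{\bar p_0}$. In particular, $q_0$ and $x_{1:\infty}$ are independent given $\mathcal X_0$.*

*Proof.* Let $r_n=\mathbb P(z_0\in\cdot\,|\mathcal G_n)$. By the Markov property, $r_n$ is $p_n^{z_0}$ shifted back by $n$ steps.

(i) Fix $k$. By Eq. (A.1), $r_k\ge f\pi$ for a $\mathcal G_k$-measurable random density $f$ with $\mathbb E\int f\,d\pi\ge1-\beta(k)$. For $k\le n\le\infty$, let $f_n(y)=\mathbb E[f(y)|\mathcal G_n]$. Then $r_n\ge f_n\pi$ and $q_0\ge f_\infty\pi$, and each remainder has expected mass at most $\beta(k)$.

Reverse martingale convergence gives $\mathbb E|f_n(y)-f_\infty(y)|\to0$ for almost every $y$. This quantity is at most $2\mathbb Ef(y)$, so its $\pi$-integral also tends to zero. Thus $\limsup_n\mathbb E\|r_n-q_0\|\le\beta(k)$, and the singular part of $q_0$ has expected mass at most $\beta(k)$. Let $k\to\infty$.

(ii) Given $\mathcal G_k$, the future contexts have law $Q^{r_k}$. By Eq. (A.2),

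$$\mathbb E\|p_n^{r_k}-p_n^{q_0}\|\le2\,\mathbb E\|r_k-q_0\|\to0\qquad(k\to\infty).$$

Also $p_n^{r_k}=\mathbb P(z_n\in\cdot\,|z_{\le-k},\mathcal X_n)$, which tends to $q_n$ by (i).

(iii) By (i), Eq. (A.2) and Lemma A.1, $Q^{q_0}$ is a limit in mean of $\mathcal X_0$-measurable forecasts. It therefore equals $\mathbb E[Q^{q_0}|\mathcal X_0]=Q^{\bar p_0}$. Since $Q^{q_0}$ is the conditional law of $x_{1:\infty}$ given $\mathcal G_\infty$, the independence follows. □

### A.2 FINITENESS OF THE DEGREE

By Lemma A.2, we may regard $q_t$ as a random element of the separable space $L^1(\pi)$.

**Lemma A.3.** *There is a deterministic integer $d\ge1$ such that, given $\mathcal X_t$, the belief $q_t$ is uniform on a set $\mathcal Q_t$ of $d$ mutually singular laws. Their average is $\bar p_t$, and each has forecast $Q^{\bar p_t}$. Almost surely, $q\mapsto p_n^q$ maps $\mathcal Q_0$ bijectively onto $\mathcal Q_n$.*

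*Proof.* Let $\Lambda_t$ be the conditional law of $q_t$ given $\mathcal X_t$, and let $\kappa_t=\Lambda_t(\{q_t\})$. By Lemma A.2(ii) and (iii), $\Lambda_{t+1}$ is the image of $\Lambda_t$ under the Bayes update with $x_{t+1}$. Hence $\kappa_{t+1}\ge\kappa_t$. Stationarity forces equality, and ergodicity makes $\kappa_t$ a constant $\kappa$.

To show that $\kappa>0$, define

$$D(A;B)=\mathbb E\big\|\mathbb P(A\in\cdot\,|B,\mathcal X_0)-\mathbb P(A\in\cdot\,|\mathcal X_0)\big\|.$$

This is the total variation distance between the law of $(A,B,x_{\le0})$ and the law under which $A$ and $B$ are made conditionally independent. In particular, $D$ is symmetric. Put

$$D_*=D(q_0;z_0)=\mathbb E\|q_0-\bar p_0\|.$$

The density of $\bar p_0$ is the conditional expectation of the density of $q_0$. Therefore $q_0\ll\bar p_0$ almost surely, and $D_*<1$.

The Markov property and Lemma A.2(iii) give, respectively,

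$$\mathbb P(q_{-n}\in\cdot\,|z_{-n:0},\mathcal X_0)=\mathbb P(q_{-n}\in\cdot\,|z_{-n},\mathcal X_{-n}),$$
$$\mathbb P(q_{-n}\in\cdot\,|\mathcal X_0)=\mathbb P(q_{-n}\in\cdot\,|\mathcal X_{-n}).$$

By stationarity, $D(q_{-n};z_{-n:0})=D_*$. Since $q_0$ is a function of $q_{-n}$ and $x_{\le0}$, it follows that $D(q_0;z_{-n:0})\le D_*$.

Total variation distances along increasing σ-fields converge to the distance on the generated σ-field. Thus $D(q_0;z_{\le0})\le D_*$. But $q_0$ is determined by $(z_{\le0},x_{\le0})$, so $D(q_0;z_{\le0})=1-\kappa$. We conclude that

$$1-\kappa\le D_*<1.\tag{A.3}$$

Hence $\Lambda_0$ is uniform on $d=1/\kappa$ points $q^1,\dots,q^d$, whose average is $\bar p_0$. By convexity,

$$D_*\le\frac1{d^2}\,\mathbb E\sum_{i\ne j}\|q^i-q^j\|\le1-\frac1d .$$

Eq. (A.3) forces equality, so the $q^i$ are mutually singular. Each has positive conditional probability, so Lemma A.2(iii) applies to each. Finally, the update maps $\Lambda_0$ to $\Lambda_n$, and both are uniform on $d$ points. □

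### A.3 REGENERATION WITH PROBABILITY CLOSE TO ONE

Write $u\otimes v$ for the rank-one kernel $u(z)v(dy)$. The next lemma turns approximation in mean into an exact lower bound on kernels. It is an observation-dependent form of the splitting of Nummelin [1978].

**Lemma A.4.** *For every $\theta<1$ there are an integer $m$, functions $u_w^i\ge0$ and finite measures $v_w^i$, for $1\le i\le d$ and measurable in $w\in\mathsf X^m$, such that*

$$K_w\ge\sum_{i=1}^du_w^i\otimes v_w^i\quad\text{for every }w,$$

*and the kernel $R=\int\sum_iu_w^i\otimes v_w^i\,\lambda^m(dw)$ satisfies $\pi R1>\theta$.*

*Proof.* We split a word as $w=w_1w_2$, with lengths $n$ and $l$. First choose $l$ and $M$ so large that

$$h(z,w_2,y)=\min\{M,\ \phi_l(z,y)\,\bar g_l(w_2|z,y)\}$$

has integral $I>\theta$ under $\pi\otimes\lambda^l\otimes\pi$. Then choose $\varepsilon>0$ with $I-(2M+1)\varepsilon>\theta$.

Enumerate $\mathcal Q_0$ measurably as $q^1,\dots,q^d$. Martingale convergence, applied to the densities, shows that $\mathbb E[q^i|x_{-n+1:0}]\to q^i$ in mean total variation. Write this conditional expectation as $\hat q^i_{w_1}$, a function of a word of length $n$. By stationarity and Lemma A.2(i), we can choose $n$ with

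$$\mathbb P\Big(\min_i\|p_n^{z_0}-\hat q^i_{x_{1:n}}\|>\varepsilon\Big)\le\varepsilon.\tag{A.4}$$

Set $u_w^i(z)=\ell^z_{w_1}$ if this number is finite and $i$ is the first index with $\|p^z_{w_1}-\hat q^i_{w_1}\|\le\varepsilon$. Otherwise set $u_w^i(z)=0$. Define

$$v_w^i(dy)=\Big(\hat q^i_{w_1}h(\cdot,w_2,y)-M\varepsilon\Big)_+\pi(dy).$$

For each $z$, at most one $u_w^i(z)$ is nonzero. For that index,

$$p^z_{w_1}h(\cdot,w_2,y)-2M\varepsilon\ \le\ \frac{dv_w^i}{d\pi}(y)\ \le\ p^z_{w_1}h(\cdot,w_2,y).$$

The upper bound and Eq. (A.1) give the kernel inequality.

Now integrate the lower bound. We have $\mathbb Ep_n^{z_0}=\pi$, and $\iint h(z,\cdot,\cdot)\,d\lambda^l\,d\pi\le1$ for every $z$. Together with Eq. (A.4), this gives $\pi R1\ge I-\varepsilon-2M\varepsilon>\theta$. □

### A.4 DETERMINANT BOUND

This subsection is deterministic. Let $K=K_1\cdots K_kK'$ be a product of nonnegative kernels. Suppose that

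$$K_j=L_j^0+L_j^1+\dots+L_j^d,$$

where all terms are nonnegative and $L_j^i=u_j^i\otimes v_j^i$ for $i\ge1$. For a *label sequence* $s\in\{0,\dots,d\}^k$, put $L^s=L_1^{s_1}\cdots L_k^{s_k}K'$.

Take priors $\mu_0,\dots,\mu_d$ with $0<\mu_iK1<\infty$, and let $p^i=\mu_iK/\mu_iK1$. Draw independent label sequences $s^0,\dots,s^d$, where $s^i=s$ with probability $\mu_iL^s1/\mu_iK1$. A *collision* occurs if two of the sequences have the same nonzero label at the same position.

**Lemma A.5.** *If $S_1,\dots,S_d$ partition $\mathsf Z$ and $p^i(S_i)=1$ for $i\ge1$, then*

$$\Big\|p^0-\sum_{i=1}^dp^0(S_i)\,p^i\Big\|\le\Pr(\text{no collision}).$$

*Proof.* We use the path-switching argument of Karlin and McGregor [1959] and Gessel and Viennot [1985]. Fix a measurable set $A$, and let $f_0=\mathbf 1_A$ and $f_i=\mathbf 1_{S_i}$. Taking a Schur complement,

$$\det[p^if_j]_{i,j=0}^d=p^0(A)-\sum_{i=1}^dp^0(S_i)\,p^i(A).$$

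After multiplication by $\prod_i\mu_iK1$, this determinant equals

$$\sum_{s^0,\dots,s^d}\ \sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{i=0}^d\mu_iL^{s^i}f_{\sigma(i)},\tag{A.5}$$

where $\sigma$ ranges over permutations of $\{0,\dots,d\}$.

Consider a term with a collision. Take the first colliding position $j$, and the lexicographically first pair $i<i'$ that collides there. Their common kernel at $j$ has rank one. So each of their two factors is the product of a part before $j$ and a part after $j$.

Exchange the labels of $s^i$ and $s^{i'}$ after position $j$, and exchange $\sigma(i)$ with $\sigma(i')$. This preserves the product and reverses the sign. It leaves $(j,i,i')$ unchanged, so it is an involution. Hence all terms of Eq. (A.5) with a collision cancel.

Each remaining tuple of label sequences contributes to $\det[p^if_j]$ its probability times $\det[r^if_j]$, where $r^i$ is the normalization of $\mu_iL^{s^i}$. It remains to check that $|\det[r^if_j]|\le1$ for any probability measures $r^i$.

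By multilinearity it suffices to consider point masses. Each row then consists of a zero or a one, followed by a unit vector of $\mathbb R^d$. Two of the $d+1$ rows share their unit vector. Subtracting one from the other and expanding along the resulting row gives a determinant in $\{0,\pm1\}$. □

### A.5 BOUND ON THE FREQUENCY OF REGENERATION

Let $0\le R\le\Phi^m$ be a kernel with $\pi R1>\theta>0$. Run the $m$-step chain from $z_0\sim\mu$, using the decomposition $\Phi^m=R+(\Phi^m-R)$. Let $\xi_j$ indicate that step $j$ uses $R$, and define

$$B_k(\mu)=\Pr(\xi_1+\dots+\xi_k\le\theta k).$$

Note that $B_k$ is linear in $\mu$. The following estimates are of a standard type, and we prove them for completeness.

**Lemma A.6.** *(i) $B_k(\pi)\to0$.*

*(ii) If $\beta(n)=O(n^{-a})$, then $B_k(\pi)=O(k^{-a})$.*

*(iii) Under Assumption 2, $B_k(\mu)\le C\,(\mu V)\,e^{-ck}$ for some $C,c>0$ and all $\mu$.*

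*(iv) If $\beta$ decays exponentially, then so does $B_k(\pi)$.*

*Proof.* Write $\pi R1=\theta+3\eta$.

(i) In the stationary chain, an event determined by $\xi_1,\dots,\xi_i$ and an event determined by $(\xi_t)_{t>j}$, where $j\ge i$, have covariance at most $\beta(j-i)$ in absolute value. Call a run of $l$ consecutive indicators *low* if its average is below $\theta+2\eta$. By Chebyshev's inequality, a run is low with probability at most

$$\chi_l=\frac{1+2\sum_{j=0}^{l-1}\beta(j)}{\eta^2l}.$$

This tends to zero, and $B_k(\pi)\le\chi_k$.

(ii) Here $\chi_l=O(l^{-a'})$ with $a'=\min(a,1/2)$. Fix an integer $r$ such that $s=\lceil\eta r/2\rceil$ satisfies $sa'\ge a$. Take $r$ consecutive runs of length $l=\lfloor k/r\rfloor$.

If fewer than $\eta r$ runs are low, then $\sum_j\xi_j\ge(\theta+\eta)rl$, which exceeds $\theta k$ for large $k$. Otherwise, some $s$ pairwise nonadjacent runs are low. Applying the covariance bound successively, and then a union bound,

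$$B_k(\pi)\le2^r\big(\chi_l^s+s\beta(l)\big)=O(k^{-a}).$$

(iii) Let $Y=l^{-1}\sum_{j\le l}(\xi_j-\theta)\in[-1,1]$. Assumption 2 gives $\mathbb E_zY\ge3\eta-C_1V(z)/l$, where $C_1=C_0/(1-\rho)$ and $\mathbb E_z$ refers to the chain started at $z$. Put $\gamma=\eta^2/(2\pi V)$ and $U=1+\gamma V$. Using both $e^{-\eta Y}\le1-\eta Y+\eta^2$ and $e^{-\eta Y}\le2$,

$$\mathbb E_z\big[e^{-\eta Y}U(z_{lm})\big]\le1-2\eta^2+\frac{\eta C_1}{l}V(z)+2\gamma\big(\pi V+C_0\rho^lV(z)\big).$$

Choose $l$ so that $\eta C_1/l+2\gamma C_0\rho^l\le\gamma/2$. The right side is then at most $(1-\eta^2)U(z)$.

Iterate this over $J=\lfloor k/l\rfloor$ runs. On the event defining $B_k$, their values of $Y$ sum to at most one. Markov's inequality gives $B_k(\mu)\le4(\mu V)(1-\eta^2)^J$.

(iv) For some $\varepsilon>0$, the series $\sum_ne^{\varepsilon n}\|\Phi^n(z,\cdot)-\pi\|$ is finite for $\pi$-almost every $z$. Every set of full measure contains an absorbing set of full measure. On such a set the chain is $\pi$-irreducible and aperiodic, and it converges geometrically from each state.

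By Roberts and Rosenthal [1997, Proposition 2.1], a chain with these properties satisfies the inequality of Assumption 2 for some $V\ge1$ with $\pi V<\infty$, possibly infinite on a null set. Apply (iii) on the absorbing set $\{V<\infty\}$. □

### A.6 FINAL BOUND ON THE FORGETTING ERRORS

*Proof of Theorem 1.* Apply Lemma A.4 with $\theta=d/(d+1)$. Cut a word $w$ of length $n$ into $k=\lfloor n/m\rfloor$ blocks and a remainder. This decomposes $K_w$ as in Appendix A.4. Let $e_w(\mu)$ be the probability that the label sequence for prior $\mu$ has at most $\theta k$ nonzero labels. Integrating out the contexts gives

$$\int e_w(\mu)\,\ell_w^\mu\,\lambda^n(dw)=B_k(\mu).\tag{A.6}$$

Without a collision, the $d+1$ label sequences have at most $d$ nonzero labels at each position. So one of them has at most $\theta k$ nonzero labels in total. Under the hypotheses of Lemma A.5, we obtain

$$\Big\|p_w^{\mu_0}-\sum_{i=1}^dp_w^{\mu_0}(S_i)\,p_w^{\mu_i}\Big\|\le\sum_{i=0}^de_w(\mu_i).\tag{A.7}$$

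Now let $w=x_{1:n}$ and $B=B_k(\pi)$. Enumerate $\mathcal Q_0$ as $q^1,\dots,q^d$, and put $q_n^i=p_n^{q^i}$. By Lemma A.3, the $q_n^i$ are mutually singular. Assigning each state to the first index of maximal density gives an $\mathcal X_n$-measurable partition with $q_n^i(S_i)=1$.

Given $\mathcal X_0$, the future contexts have law $Q^{q^i}$ for every $i$. So the likelihoods $\ell_w^{q^i}$ are almost surely positive and finite. Since $\mathbb E\sum_iq^i=d\pi$, Eq. (A.6) gives

$$\mathbb E\sum_{i=1}^de_w(q^i)=dB.\tag{A.8}$$

We apply Eq. (A.7) twice, both times with $\mu_i=q^i$ for $i\ge1$.

**Bound for a known initial state.** Let $I$ be the index with $q_0=q^I$, so that $q_n=q_n^I$. Given $q_n$ and $\mathcal X_n$, the state $z_n$ has law $q_n$. Hence $z_n\in S_I$ almost surely. The set $S_I$ is determined by $z_{\le0}$ and $\mathcal X_n$, and conditioning on these gives $p_n^{z_0}(S_I)=1$.

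Take $\mu_0$ to be the point mass at $z_0$. Eqs. (A.6)–(A.8) yield

$$\mathbb E\|p_n^{z_0}-q_n\|\le(d+1)B.\tag{A.9}$$

**Bound for a finite window.** Draw a conditionally independent copy of $x_{\le0}$ given $w$, and mark the corresponding objects with a tilde. Given $\mathcal X_n$, the conditional mean of $d^{-1}\sum_j\tilde q_n^j$ is $p_n^\pi$. By convexity,

$$W(n)\le\mathbb E\Big\|\bar p_n-\frac1d\sum_j\tilde q_n^j\Big\|.$$

Put $a_{ji}=\tilde q_n^j(S_i)$ and $\zeta=\sum_ie_w(q^i)+\sum_je_w(\tilde q^j)$. Then $\mathbb E\zeta=2dB$. Eq. (A.7) with $\mu_0=\tilde q^j$ gives

$$\Big\|\tilde q_n^j-\sum_ia_{ji}q_n^i\Big\|\le\zeta.$$

For $j\ne j'$ we have $\|\tilde q_n^j-\tilde q_n^{j'}\|=1$. The triangle inequality therefore gives $\sum_i\min(a_{ji},a_{j'i})\le2\zeta$. In each column $i$, separating a largest entry shows that

$$\sum_ja_{ji}\le1+\sum_{j<j'}\min(a_{ji},a_{j'i}).$$

Consequently,

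$$\Big\|\bar p_n-\frac1d\sum_j\tilde q_n^j\Big\|\le\zeta+\frac1d\sum_i\Big(\sum_ja_{ji}-1\Big)_+\le\zeta+(d-1)\zeta .$$

Taking expectations,

$$W(n)\le2d^2B.\tag{A.10}$$

**Combining the bounds.** By Lemma A.3, $\|q_n-\bar p_n\|=1-1/d$ and $Q^{q_n}=Q^{\bar p_n}$. Thus $|F(n)-(1-1/d)|$ and $G(n)$ are each at most the sum of the bounds in Eqs. (A.9) and (A.10). Altogether,

$$\mathcal E(n)\le10\,d^2\,B_{\lfloor n/m\rfloor}(\pi).$$

Parts (i), (ii) and (iv) of Lemma A.6 give the three assertions. □

## B DERIVATION OF THEOREMS 2–4

### B.1 MERGEABLE STATES

*Proof of Theorem 2.* (a) Let $J_n^\mu$ be the law of $(x_{1:n},z_n)$ under prior $\mu$. Suppose that $d\ge2$. By Lemma A.3, almost every past supplies laws $q^1,q^2\ll\pi$ with equal forecasts and with filters that stay mutually singular. For every $n$, convexity then gives

$$1=\|J_n^{q^1}-J_n^{q^2}\|\le\iint\|J_n^z-J_n^{z'}\|\,q^1(dz)\,q^2(dz').$$

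So $q^1\otimes q^2$-almost no pair is mergeable. This contradicts the hypothesis, because $q^1\otimes q^2\ll\pi\otimes\pi$.

Now suppose that no two context laws are mutually singular. The distance $\|\Phi^n(z,\cdot)-\pi\|$ decreases to zero for almost every $z$. For almost every pair of initial states, we can therefore couple the latent paths so that, for some $n$, they agree at time $n$ with positive probability.

Given the two paths, couple the contexts maximally and independently at each time. All $n$ pairs of contexts agree with positive conditional probability. Hence the two initial states are mergeable.

(b) Take Example 1 with $d=2$, and let the increment $b_t-b_{t-1}$ select which of the two singular laws is emitted. The contexts reveal the increments and nothing more about the states, so $F(n)=1/2$. □

### B.2 BOUNDS FOR ARBITRARY PRIORS

*Proof of Theorem 3.* For $d=1$, Eq. (A.7) reads

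$$\|p_w^\mu-p_w^\nu\|\le e_w(\mu)+e_w(\nu),\tag{B.1}$$

whenever both likelihoods are positive and finite. By Eq. (A.6), $\Delta_n(\mu,\nu)\le B_k(\mu)+B_k(\nu)$ with $k=\lfloor n/m\rfloor$. Lemma A.6(iii), with adjusted constants, gives $B_{\lfloor n/m\rfloor}(\mu)\le C(\mu V)e^{-cn}$. This proves the first assertion.

Let $\mu V<\infty$. Under $Q^\mu$, the likelihoods $\ell^\mu_{x_{1:n}}$ are almost surely positive and finite. Markov's inequality and the Borel–Cantelli lemma give

$$\limsup_n n^{-1}\log e_{x_{1:n}}(\mu)\le-c\qquad Q^\mu\text{-almost surely}.$$

The same holds for $\nu$. If $g>0$, then $d=1$ by Theorem 2. In view of Eq. (B.1), it remains to show that $Q^\sigma\ll Q^\mu$ for any two priors.

Under every prior, the conditional law of $x_{1:n}$ given $x_{n+1:\infty}$ is equivalent to $\lambda^n$. Let $Q^\mu(N)=0$, and let $N_n$ be the set of tails $x_{n+1:\infty}$ whose section of $N$ has positive $\lambda^n$-measure. Then $Q^{\mu\Phi^n}(N_n)=0$, and so

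$$Q^\sigma(N)\le Q^{\sigma\Phi^n}(N_n)\le\|\sigma\Phi^n-\mu\Phi^n\|\to0 .$$

The limit follows from Assumption 2 and bounded convergence. □

### B.3 UNIFORM BOUND FOR ADAPTIVE OBSERVATIONS

Here we construct the regeneration kernel from the latent chain alone, so that it does not depend on the observations.

*Proof of Theorem 4.* Let $\phi=\min(1,\phi_\tau)$, whose integral under $\pi\otimes\pi$ is at least $0.99$. By Markov's inequality, each of the sets

$$A=\Big\{z:\int\phi(z,y)\pi(dy)\ge0.9\Big\},\qquad A'=\Big\{y:\int\phi(z,y)\pi(dz)\ge0.9\Big\}$$

has $\pi$-measure at least $0.9$. Put $m=2\tau$. Since $st\ge s+t-1$ for $s,t\in[0,1]$,

$$\Phi^m(z,dy)\ge R(z,dy):=0.8\,\mathbf 1_A(z)\,\mathbf 1_{A'}(y)\,\pi(dy).$$

This kernel has rank one, and $\pi R1\ge0.648>\theta:=0.6$.

Fix a word $w$ and cut it into $k=\lfloor n/m\rfloor$ blocks and a remainder. As in Eq. (A.1), the kernel of block $j$ is $K_j(z,dy)=\Phi^m(z,dy)\,h_j(z,y)$. Here $\alpha^m\le h_j\le\alpha^{-m}$, and $h_j$ is a probability density in the contexts of block $j$, given the earlier contexts. Define

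$$M_j(z,dy)=R(z,dy)\,h_j(z,y),\qquad L_j^1=\alpha^mR.$$

Then $\alpha^{2m}M_j\le L_j^1\le M_j\le K_j$.

Apply Lemma A.5 with $d=1$. The probability of no collision is obtained by propagating $\mu\otimes\nu$ through the following kernels on pairs of states, and through the remainder, and dividing the total mass by $\ell^\mu_w\ell^\nu_w$:

$$K_j\otimes K_j-L_j^1\otimes L_j^1\ \le\ K_j\otimes K_j-\alpha^{4m}M_j\otimes M_j .$$

Expand $K_j=M_j+(K_j-M_j)$ in each coordinate, and call a block *marked* in a coordinate if it uses $M_j$. On the right side, each block marked in both coordinates contributes an extra factor $1-\alpha^{4m}$. Two sequences with more than $0.6k$ marks each share at least $k/5$ of them. Hence

$$\|p_w^\mu-p_w^\nu\|\le e'_w(\mu)+e'_w(\nu)+(1-\alpha^{4m})^{k/5},$$

where $e'_w(\mu)$ is the normalized weight of the sequences with at most $0.6k$ marks.

Integrating out the contexts, from the last block to the first, removes every $h_j$. Thus $\int e'_w(\mu)\ell_w^\mu\lambda^n(dw)=B_k(\mu)$ for the kernel $R$, which does not involve $g$. Lemma A.6(iii) completes the proof. □

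## C DERIVATION OF THE COROLLARIES

*Proof of Corollary 1.* Write $\eta_t=f(z_t)-p_t^\pi f$. For $s<t$, let $r=\mathbb P(z_t\in\cdot\,|z_s,x_{1:t})$. Conditioning on $(z_s,x_{1:t})$ gives

$$|\mathbb E[\omega_s\eta_s\,\omega_t\eta_t]|\le\mathbb E\|r-p_t^\pi\|.$$

The belief $r$ has mean distance $F(t-s)$ from $\mathbb P(z_t\in\cdot\,|x_{s+1:t})$. By convexity, $p_t^\pi=\mathbb E[r|x_{1:t}]$ has at most the same mean distance from that belief. Hence

$$\mathcal V(T)\le T\Big(1+4\sum_{n\ge1}F(n)\Big),$$

and the series converges by Theorem 1(a).

Now let $\mathsf Z$ be finite. For each pair of states $(y,z)$, take $f=\mathbf 1_{\{z\}}$ and $\omega_t=\operatorname{sign}(p_t^y(z)-p_t^\pi(z))$. Call the resulting weighted sum $S_{y,z}$. Conditioning each term on $(z_0,x_{1:t})$,

$$\sum_{y,z}\mathbb E\big[\mathbf 1(z_0=y)\,S_{y,z}\big]=2\sum_{t=1}^TF(t)=2T\Big(1-\frac1d\Big)+o(T).$$

If $d\ge2$, then $\max_{y,z}\mathbb E|S_{y,z}|=\Omega(T)$. Jensen's inequality gives $\mathcal V(T)=\Omega(T^2)$. □

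*Proof of Corollary 2.* By the Markov property, the entropy rate $H(x_{n+1}|\mathcal X_n)$ lies between the two conditional entropies. Two laws on $\mathsf X$ at distance $\delta$ have entropies differing by at most $\delta\log|\mathsf X|+H_2(\delta)$, where $H_2$ is the binary entropy. This follows from Fano's inequality applied to a maximal coupling.

By concavity, once $G(n)\le1/2$, the gap between the two conditional entropies is at most $G(n)\log|\mathsf X|+H_2(G(n))$. This decays exponentially by Theorem 1(b). □
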